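\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\title{Decentralized Online Learning: One Private Bit per User Suffices to Track the Global Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online learning, exchanging models reduces the regret caused by the stochastic component of the losses. Known guarantees require users to keep exchanging models, so what a user discloses grows with the number of iterations $T$. We ask: \emph{how much must a user disclose, over its whole life, for the network to obtain this benefit?} We show that one randomized bit is enough. In our algorithm each of $n$ users originates at most one bit in expectation, and its entire data stream is $\epsilon$-differentially private against all other users together. The dynamic regret is $O\big(n\sqrt{D(D+M)T(G^2+\sigma^2/k)}\big)$ as soon as $n\epsilon^2\ge\widetilde O(d^2k^3+d^3k^6M/D)$. Here $G$ and $\sigma$ bound the adversarial and stochastic components, $d$ and $D$ are the dimension and diameter of the domain, $M$ is the budget of dynamics, and $k$ is any desired factor of variance reduction. The required number of users does not depend on $T$. The losses may be nonsmooth, their distributions may differ arbitrarily across users and iterations, and the network may be any connected graph. We also prove that $n\epsilon^2=\Omega(dk(1+M/D))$ is necessary, so the dependence on $\epsilon$ and $M$ is optimal up to logarithms.
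\end{abstract}

\section{Introduction}
Consider $n$ users in a network, each facing its own stream of convex losses. Zhao et al.~\cite{zhao} explained why such users should talk to each other. They split each loss into an adversarial component of size $G$ and a stochastic component of size $\sigma$. A user who learns alone has regret of order $\sqrt{T(G^2+\sigma^2)}$. Under their Decentralized Online Gradient method (DOG), the average user has regret of order $\sqrt{T(G^2+\sigma^2/n)}$. The same gain holds against a moving reference model.

Part of the appeal is that users exchange models and keep their data. However, DOG sends a model at every iteration, and an observer of a user's incoming and outgoing models can solve the update rule for all of that user's gradients. This leads to our question: \emph{can users still benefit if everything they ever send reveals only a bounded amount of information, however long they keep learning?}

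There are two reasons to expect a negative answer.
\begin{itemize}[leftmargin=*]
\item ({\bf The data keeps changing.}) Every user has a new distribution at every iteration, and the reference model moves. No fixed statistic can be estimated once and then reused.
\item ({\bf Every shared model fails.}) Suppose each stream is $\epsilon$-private, and either all losses equal $Gx$ or all equal $-Gx$ on $[-D/2,D/2]$. The two laws of the messages agree up to a factor $e^{n\epsilon}$. In one of the two cases, any model computed from the messages has regret at least $\frac12e^{-n\epsilon}GDT$ per user, which is linear in $T$.
\end{itemize}

We prove that the answer is nevertheless positive. A fixed number of users, each contributing one private bit on average, can divide the stochastic variance by any prescribed factor over an arbitrarily long horizon. Two features of the model in \cite{zhao} make this possible: the stochastic components are independent, and each user is charged only its own loss at its own model. A user can therefore react to its recent data in private. We show that the profit from this reaction pays for the inaccuracy of a crude shared model.

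\textbf{Notations.}
\begin{itemize}[leftmargin=*]
\item $\|\cdot\|$ is the Euclidean norm. For $H\succeq0$, write $\ip{x}{y}_H=x^\top Hy$ and $\|x\|_H^2=\ip{x}{x}_H$. We set $0/\|0\|=0$.
\item $\Pi$ is the projection onto the domain, and $\mathrm{clip}_b$ is the projection onto the centered ball of radius $b$.
\item $\lesssim$ and $\gtrsim$ hide absolute constants. $\widetilde O$ also hides powers of $\log(2dk(1+M/D))$. Neither hides any dependence on $T$.
\end{itemize}

\section{Related work}
Dynamic regret under a path-length budget, and its analysis for online gradient descent, are due to Zinkevich~\cite{zinkevich}.

\textbf{Decentralized online learning.} The closest work is \cite{zhao}. Its bound needs smooth losses, depends on the spectral gap, and uses $T$ exchanges. Patel et al.~\cite{patel} study the static version of the same regret under intermittent communication. They show that collaboration does not help with exact gradients but can help with bandit feedback. For general convex losses, their bounds need a number of exchanges that grows with $T$. Sahu et al.~\cite{sahu} obtain variance reduction with $O((nT)^{3/4})$ exchanges, for smooth losses with mild temporal variation and a static regret measured on the global loss. For adversarial global losses, nearly optimal bounds are known with exact \cite{wan} and compressed \cite{yang} messages, sent at every iteration. We know of no earlier guarantee for changing convex losses in which a total amount of communication independent of $T$ reduces the regret.

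\textbf{Privacy.} Yan et al.~\cite{yan} give conditions on the topology under which gradients cannot be reconstructed. We use the stronger notion of local differential privacy \cite{kasi,djw}, applied to a user's whole stream. This notion has been studied for i.i.d.\ data, for example in \cite{userldp}. Chen and Wang~\cite{chen} keep the privacy budget of a distributed online method finite over an infinite horizon, but they protect single data points. Private models built on a public signal appear in the billboard model \cite{hsu} and in private personalization \cite{jain}.

\textbf{Techniques that we borrow.} Lemma~\ref{lem:tracker} is a fixed-horizon variant of the parameter-free dynamic method of Jacobsen and Cutkosky~\cite{jc}. We add iterates as in \cite{cut} and handle constraints by a variant of the reduction in \cite{co}. Running a second learner on the noise, only for the analysis, follows \cite{njls,rs}. Our epoch summary is a time-reversed work function, a tool from competitive analysis (see \cite{sellke}). Continuous exponential weights are discussed in \cite{hek}, moves inside the covariance ellipsoid are in the spirit of \cite{ahr,be}, and the pull toward the shared model resembles elastic averaging \cite{easgd}. The one-bit randomizer is a public-coin form of the one in \cite{djw}. The lower bound adapts the orthogonality argument of \cite{acst}; see also \cite{dr}. The new steps are Lemma~\ref{lem:epoch}, which turns the cost of gradient noise into a curvature term, and Lemma~\ref{lem:ledger}, which pays for that term without communication.

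\section{Problem formulation}
The users are the $n\ge2$ nodes of a connected undirected graph $\mathcal G$, and a message crosses one edge per iteration. At iteration $t$, user $i$ chooses a model $x_{i,t}\in\X$. It then receives the loss function $f_{i,t}=f_{i,t}(\cdot\,;\xi_{i,t})$. The variables $\xi_{i,t}$ are independent. Their distributions are arbitrary, unknown, and fixed in advance. As in \cite{zhao}, the dynamic regret is
\[
\Reg=\E\sum_{i=1}^n\sum_{t=1}^Tf_{i,t}(x_{i,t})-\min_{u\in\mathcal L_M^T}\E\sum_{i=1}^n\sum_{t=1}^Tf_{i,t}(u_t),
\]
where $\mathcal L_M^T$ is the set of sequences in $\X$ with $\sum_{t<T}\|u_{t+1}-u_t\|\le M$.

The models $x_{i,t}$ stay on the users' devices. Users have private coins and public coins (a shared random seed), all independent of the data. Messages come from a countable alphabet. Let $Z_i=(f_{i,1},\dots,f_{i,T})$, and let $\pi$ be the transcript of all messages. Given the data and the public coins, $\pi$ has probability $\prod_iq_i(\pi\mid Z_i)$. Here $q_i(\pi\mid Z_i)$ is the probability that user $i$ sends its messages in $\pi$ when it receives the messages in $\pi$. An algorithm is \emph{$\epsilon$-private} if, for every value of the public coins,
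\[
q_i(\pi\mid Z)\le e^\epsilon q_i(\pi\mid Z')\qquad\text{for all }i,\ \pi,\ Z,\ Z'.
\]
The streams $Z$ and $Z'$ may differ at every iteration, and no other party is trusted.

\section{Decentralized Online Bit (DOB) algorithm}
We first describe the algorithm and then state its guarantees.

\subsection{Algorithm description}
The inputs are a learning rate $\eta>0$, an integer $k\ge1$, and $\epsilon\in(0,1]$. Define
\begin{equation}\label{eq:par1}
\kappa=\frac1{k\ell^2},\qquad N_0=dk^2\ell^5,\qquad J=1+\Big\lceil\frac{N_0M}{\kappa D}\Big\rceil,\qquad N=JN_0,
\end{equation}
where $\ell$ is the smallest integer $\ell\ge2$ for which $N\le e^\ell$. Then $\ell\lesssim\log(2dk(1+M/D))$ and $N=\widetilde O(dk^2+d^2k^5M/D)$. None of these numbers depends on $T$.

Time is divided into $J$ \emph{periods}. Each period has $N_0$ \emph{epochs}, and each epoch has $K=\lceil T/N\rceil$ iterations. We append zero losses to reach $NK$ iterations. Put
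\begin{equation}\label{eq:par2}
a=4\sigma\sqrt K,\qquad b=6\ell a,\qquad\beta=\eta b^2,\qquad\lambda=2000^2\beta/\kappa,\qquad\alpha=\epsilon/(5\ell).
\end{equation}
Algorithm~\ref{alg} has four ingredients.

\textbf{Summary.} A user summarizes its losses $f_1,\dots,f_K$ of one epoch by
\begin{equation}\label{eq:phi}
\phi(x)=\min_{u_1,\dots,u_K\in\X}\ \sum_{t=1}^K\big(f_t(u_t)+b\|u_t-u_{t-1}\|\big),\qquad u_0=x.
\end{equation}
This function is convex and $b$-Lipschitz on $\mathbb R^d$. Its slope is thus on the scale $\sqrt K$ of the noise, whereas $\sum_tf_t$ can have slope of order $K$.

\textbf{Tracker.} The tracker is an online rule with inputs $g_t$ and outputs $z_t$. It starts from $\theta_1=0$ and outputs
\[
z_t=D\,\frac{\sinh\|\theta_t\|}{\sinh\ell}\cdot\frac{\theta_t}{\|\theta_t\|}.
\]
On input $g_t$ it forms $\theta'=\theta_t-g_t/a$. The next state $\theta_{t+1}$ has the direction of $\theta'$ and the norm $\min\{\ell,(\|\theta'\|-\frac1{4K})_+\}$. The tracker barely moves under pure noise, but it follows a strong drift quickly.

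\textbf{Ledger.} Each user keeps a private $1/\eta$-strongly convex function $\Lambda$ on $\X$. It records the part of the summaries that was not passed to the network. Let $m$ and $\Sigma$ be the mean and covariance of the density on $\X$ proportional to $e^{-\Lambda/\lambda}$. Let $P$ be the orthogonal projector onto the eigenspaces of $\Sigma$ with eigenvalue at least $\kappa\eta\lambda=(2000\eta b)^2$. These are the directions in which the ledger has not yet located the optimum.

\textbf{Bit.} In epoch $r$, user $i$ forms a report $v_{i,r}$ with $\|v_{i,r}\|\le2b$. Independent public coins select the user with probability $1/N$ and draw $\omega_{i,r}\sim\mathcal N(0,I_d)$. The user \emph{speaks} if it is selected and has spoken fewer than $2\ell$ times before. In that case it uses private coins to draw and send $s_{i,r}\in\{-1,1\}$ with mean
\[
\alpha\,\frac{\|v_{i,r}\|}{2b}\,\mathrm{sign}\ip{\omega_{i,r}}{v_{i,r}}.
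\]
The shared model is updated by
\begin{equation}\label{eq:w}
w_{r+1}=\Pi(w_r-\eta\hat v_r),\qquad\hat v_r=\frac1n\sum_{i=1}^n\hat v_{i,r},\qquad
\hat v_{i,r}=\mathbf 1[i\text{ speaks}]\,\frac{\sqrt{2\pi}\,bN}{\alpha}\,s_{i,r}\,\omega_{i,r}.
\end{equation}

\begin{algorithm}[h]
\caption{DOB: Decentralized Online Bit method, run by each user $i$.}\label{alg}
\begin{algorithmic}[1]
\State Take a common point $w_1\in\X$ and set $c=w_1$.
\For{epoch $r=1,\dots,N$}
\State If $r$ opens a period, set $\Lambda=\|\cdot-c\|^2/(2\eta)$.
\State Compute $m$ and $P$ from $\Lambda$. Set $S_0=0$ and restart the tracker.
\For{iteration $t=1,\dots,K$ of the epoch}
\State {\bf Play} $x_t=\Pi(y_t)$, where $y_t=m-10\eta PS_{t-1}+z_t$, and receive $f_t$.
\State Set $g_t=\nabla f_t(x_t)+G\nu_t$, where $\nu_t=(y_t-x_t)/\|y_t-x_t\|$.
\State Set $S_t=S_{t-1}+g_t$ and give $g_t$ to the tracker.
\EndFor
\State {\bf Summarize} the epoch by \eqref{eq:phi}. Let $\gamma$ be the least-norm subgradient of $\phi$ at $m$.
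\State Set $h=\mathrm{clip}_b\big((w_r-m)/(4\eta)\big)$ and $v_{i,r}=P\gamma+h$.
\State {\bf Update} $\Lambda\gets\Lambda+\phi-\ip{v_{i,r}}{\cdot}$. If $r$ closes a period, set $c=\arg\min_\X\Lambda$.
\State {\bf Send} $s_{i,r}$ if user $i$ speaks.
\EndFor
\end{algorithmic}
\end{algorithm}

Users forward all bits that they receive, labeled by origin. The model $w_{r+1}$ is first used at the \emph{end} of epoch $r+1$. The bits of epoch $r$ therefore reach everyone in time whenever $K\ge\mathrm{diam}(\mathcal G)$.

\subsection{Dynamic regret analysis}
\begin{Assumption}\label{ass}
We assume the following throughout.
\begin{itemize}[leftmargin=*]
\item $\X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $D$.
\item Each $f_{i,t}(\cdot\,;\xi)$ is convex on $\X$, with a measurable choice of subgradients $\nabla f_{i,t}$.
\item For constants $0<G\le\sigma$ and all $x\in\X$, we have $\|\E\nabla f_{i,t}(x;\xi_{i,t})\|\le G$ and $\|\nabla f_{i,t}(x;\xi_{i,t})\|\le\sigma$.
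\end{itemize}
\end{Assumption}
Compared with \cite{zhao}, we drop smoothness, but we bound the noise itself and not only its variance. If the noise has norm at most $\sigma_0$, one can take $\sigma=G+\sigma_0$, and then $G^2+\sigma^2/k\lesssim G^2+\sigma_0^2/k$.

\begin{Theorem}\label{thm:upper}
Let $T\ge N\,\mathrm{diam}(\mathcal G)$. DOB is $\epsilon$-private. Each user originates at most one bit in expectation, and never more than $2\ell$ bits. Under Assumption~\ref{ass},
\[
\frac{\Reg}{n}\lesssim\frac{D(D+M)}{\eta}+\eta T\Big(G^2+\frac{\sigma^2}{k}+\frac{\sigma^2d\ell^4N}{n\epsilon^2}\Big).
\]
\end{Theorem}

Substituting the best learning rate gives the main result.

\begin{Corollary}\label{cor:main}
In Theorem~\ref{thm:upper}, let $n\epsilon^2\ge dk\ell^4N=\widetilde O(d^2k^3+d^3k^6M/D)$ and $\eta=\sqrt{\frac{D(D+M)}{T(G^2+\sigma^2/k)}}$. Then
\[
\Reg\lesssim n\sqrt{D(D+M)\,T\Big(G^2+\frac{\sigma^2}{k}\Big)}.
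\]
\end{Corollary}

We discuss three aspects of this bound.
\begin{itemize}[leftmargin=*]
\item ({\bf Removing the stochastic component.}) With $k=\lceil\sigma^2/G^2\rceil$, the regret is $O(nG\sqrt{D(D+M)T})$. This is the optimal order even for noiseless losses and unrestricted sharing.
\item ({\bf Insight.}) A user's report costs the shared model about $\eta\|\E v\|^2$, and this cost does not decrease with $n$. The private step $-10\eta PS_{t-1}$ earns it back. The step is linear in the noise, so the noise hurts only through the curvature of $\phi$. That curvature accumulates in the ledger, which then removes the curved directions from $P$. In those directions the user learns alone, at a rate so small that the noise costs little.
\item ({\bf Comparison with DOG.}) Privacy aside, DOB removes the need for continual communication at every network size. Take $k=n$ and $\hat v_{i,r}=v_{i,r}$. For $T\ge N\,\mathrm{diam}(\mathcal G)$, the same proof gives
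\begin{equation}\label{eq:nonprivate}
\Reg\lesssim\sqrt{D(D+M)\,T\,(n^2G^2+\ell^2n\sigma^2)}
\end{equation}
after tuning $\eta$. Up to the factor $\ell$ on the stochastic component, this is the bound of \cite{zhao} without smoothness or a spectral gap. Each user originates $N$ vectors, however large $T$ is.
\end{itemize}

Next we show that a large population is necessary, even for identical users and linear losses.

\begin{Theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$, $Q=d(1+\lfloor M/D\rfloor)$ and $T\ge Q\lceil\sigma^2/G^2\rceil$. Let $\X$ be the centered cube of diameter $D$. For every $\epsilon$-private algorithm on any graph, there are linear losses satisfying Assumption~\ref{ass}, with the same distributions for all users, such that
\[
\Reg\gtrsim n\sqrt{D(D+M)\,T\Big(G^2+\frac{\sigma^2}{1+n\epsilon^2/Q}\Big)}.
\]
\end{Theorem}

Suppose $k\le\sigma^2/G^2$ exceeds a large enough absolute constant. Then the guarantee of Corollary~\ref{cor:main} requires $n\epsilon^2\gtrsim dk(1+M/D)$. For fixed $d$ and $k$, the necessary and sufficient number of users is therefore $\widetilde\Theta((1+M/D)/\epsilon^2)$. It depends on how far the trend travels and not on how long it is followed.

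\section{Conclusion}
The benefit of decentralized online learning survives when each user shares one private bit over its whole life. The required number of users is independent of the horizon and nearly optimal in the privacy level and the budget of dynamics. Our upper and lower bounds differ in the exponents of $d$ and $k$, and we do not treat noise that has only bounded variance. DOB uses the received loss functions and exact log-concave moments. We have not optimized its constants or running time, and we report no experiments.

\section*{Supplementary materials for theoretical analysis}

Subtracting $f_{i,t}(w_1)$ from each loss changes neither the models played nor the regret. We may therefore assume that all losses are bounded. For a ledger $\Lambda$, define the potential
\[
\Psi(\Lambda)=-\lambda\log\Big(\frac1{\mathrm{vol}\,\X}\int_\X e^{-\Lambda(x)/\lambda}\,dx\Big).
\]
For one user in one epoch, define
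\[
\mathcal E=\{m+Py:\|y\|\le20\eta b\},\qquad B(x)=\phi(x)-\phi(m)-\ip{\gamma}{x-m},\qquad A=\max_{x\in\mathcal E}B(x).
\]
The function $B$ is convex, nonnegative and $2b$-Lipschitz, with $B(m)=0$. Hence $0\le A\le40\beta$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
\emph{Privacy.} A user is selected once in expectation, and the times at which it speaks depend only on the public coins. Given those coins, $Z_i$ and the transcript, its reports are determined. So $q_i(\pi\mid Z_i)$ is a product of at most $2\ell$ numbers in $[\frac{1-\alpha}2,\frac{1+\alpha}2]$, times an indicator of correct forwarding that does not involve $Z_i$. Since $\alpha\le1/10$, changing $Z_i$ changes this product by a factor of at most
\[
\Big(\frac{1+\alpha}{1-\alpha}\Big)^{2\ell}\le e^{4\ell\alpha/(1-\alpha)}\le e^\epsilon.
\]

For the regret, fix $u\in\mathcal L_M^T$ and keep it constant on the appended iterations. Let $\E_r$ be the expectation given all data and coins of the epochs before $r$. Under $\E_r$, the quantities $w_r,\Lambda,m,P,h$ are fixed. We use Lemmas~\ref{lem:ledger} and~\ref{lem:epoch}, which are proved below.

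\emph{Step 1: one user, one epoch.} Write $v=v_{i,r}$ and $p=P\,\E_r\gamma$, so that $\E_rv=p+h$. Let $\Delta_r=\Psi(\Lambda+\phi-\ip v\cdot)-\Psi(\Lambda)$. The two lemmas give
\[
\E_r\sum_{t=1}^Kf_t(x_t)\le\E_r\big[\Delta_r+\ip vm\big]+2\eta\|h\|^2-5\eta\|p\|^2+C_0,
\]
where $C_0=20\eta G^2K+2\kappa\beta+(bD+\beta)/N$.

We claim that $\ip v{w_r-m}\ge4\eta\ip vh$. If the clipping is inactive, this is an equality. Otherwise $w_r-m=4\eta\varsigma h$ with $\varsigma>1$, and $\|h\|=b\ge\|P\gamma\|$ gives $\ip vh\ge0$. The claim follows. Moreover,
\[
-4\ip{p+h}h+2\|h\|^2-5\|p\|^2+\tfrac12\|p+h\|^2\le-4\ip ph-\|h\|^2-4\|p\|^2=-\|2p+h\|^2\le0.
\]
Therefore
\begin{equation}\label{eq:epoch}
\E_r\sum_{t=1}^Kf_t(x_t)\le\E_r\big[\Delta_r+\ip v{w_r}\big]-\frac\eta2\|\E_rv\|^2+C_0.
\end{equation}

\emph{Step 2: one user, all epochs.} Let $u^{(j)}$ be the reference point at the first iteration of period $j$. Let $M_j$ be the path length of $u$ inside that period, and put $\bar u_r=u^{(j)}$ for its epochs $r$. The ledger starts the period as $\|\cdot-c_j\|^2/(2\eta)$, whose potential is nonnegative. It ends the period as
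\[
\Lambda_j=\frac{\|\cdot-c_j\|^2}{2\eta}+\sum_{r\text{ in period }j}\big(\phi_r-\ip{v_{i,r}}\cdot\big),
\]
with minimizer $c_{j+1}$. The oscillation of $\Lambda_j$ on $\X$ is at most $D^2/(2\eta)+3bDN_0$. Restrict the integral in $\Psi(\Lambda_j)$ to $(1-\frac1N)c_{j+1}+\frac1N\X$, which has relative volume $N^{-d}\ge e^{-d\ell}$. By convexity,
\[
\sum_{r\text{ in period }j}\Delta_r\le\Psi(\Lambda_j)\le\Lambda_j(c_{j+1})+\frac1N\Big(\frac{D^2}{2\eta}+3bDN_0\Big)+\lambda d\ell.
\]
Strong convexity gives $\Lambda_j(c_{j+1})\le\Lambda_j(u^{(j)})-\|u^{(j)}-c_{j+1}\|^2/(2\eta)$. Using the reference path in \eqref{eq:phi} gives
\[
\phi_r(u^{(j)})\le\sum_{t\text{ in epoch }r}f_{i,t}(u_t)+bM_j.
\]
Finally, for any points $c_j\in\X$,
\begin{equation}\label{eq:tele}
\sum_j\big(\|u^{(j)}-c_j\|^2-\|u^{(j)}-c_{j+1}\|^2\big)\le D^2+2D\sum_{j<J}\|u^{(j+1)}-u^{(j)}\|\le D^2+2DM.
\end{equation}
Summing \eqref{eq:epoch} over the epochs and inserting these bounds, we get
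\begin{equation}\label{eq:user}
\E\sum_t\big(f_{i,t}(x_{i,t})-f_{i,t}(u_t)\big)\le\E\sum_{r=1}^N\Big(\ip{v_{i,r}}{w_r-\bar u_r}-\frac\eta2\|\E_rv_{i,r}\|^2\Big)+C_1,
\end{equation}
where $C_1=NC_0+D(D+M)/\eta+3bD+J\lambda d\ell+bN_0M$.

\emph{Step 3: the shared model.} Let $\chi_{i,r}$ indicate that user $i$ spoke fewer than $2\ell$ times before epoch $r$. Then
\[
\Pr(\chi_{i,r}=0)\le\binom N{2\ell}N^{-2\ell}\le\frac1{(2\ell)!}\le e^{-\ell}\le\frac1N.
\]
For a standard Gaussian $\omega$ we have $\E[\omega\,\mathrm{sign}\ip\omega v]=\sqrt{2/\pi}\,v/\|v\|$. Hence
\[
\E_r\hat v_{i,r}=\chi_{i,r}\E_rv_{i,r},\qquad\E_r\|\hat v_{i,r}\|^2\le V_0:=2\pi b^2dN/\alpha^2.
\]
Under $\E_r$ the vectors $\hat v_{i,r}$ are independent across users. It follows that
\begin{align*}
\E_r\|\hat v_r\|^2&\le\frac1n\sum_i\|\E_rv_{i,r}\|^2+\frac{V_0}n,\\
\frac1n\sum_i\E\ip{v_{i,r}}{w_r-\bar u_r}&\le\E\ip{\hat v_r}{w_r-\bar u_r}+\frac{2bD}N.
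\end{align*}
Since $\Pi$ is nonexpansive, \eqref{eq:w} gives
\[
\ip{\hat v_r}{w_r-\bar u_r}\le\frac{\|w_r-\bar u_r\|^2-\|w_{r+1}-\bar u_r\|^2}{2\eta}+\frac\eta2\|\hat v_r\|^2,
\]
and the first term telescopes as in \eqref{eq:tele}. Now average \eqref{eq:user} over $i$. The terms $\|\E_rv_{i,r}\|^2$ cancel, leaving
\begin{equation}\label{eq:total}
\frac\Reg n\le C_1+\frac{D(D+M)}\eta+2bD+\frac{\eta NV_0}{2n}.
\end{equation}

\emph{Step 4: the parameters.} From \eqref{eq:par1} and \eqref{eq:par2},
\[
J\lambda d\ell=2000^2\kappa N\beta,\qquad\beta\le\kappa N\beta,\qquad bD\le\beta+D^2/\eta.
\]
Also $(bN_0M)^2=Nb^2N_0M^2/J\le\kappa Nb^2DM$, so $bN_0M\le\kappa N\beta+DM/\eta$. Thus \eqref{eq:total} becomes
\[
\frac\Reg n\lesssim\frac{D(D+M)}\eta+\eta G^2NK+N\beta\Big(\kappa+\frac{d\ell^2N}{n\epsilon^2}\Big).
\]
Since $NK\le2T$ and $N\beta\le1152\,\eta\ell^2\sigma^2T$, the theorem follows.

If $\hat v_{i,r}=v_{i,r}$, Step 3 holds with $\chi_{i,r}=1$ and $V_0=4b^2$. The last term of \eqref{eq:total} is then $2N\beta/n$, which gives \eqref{eq:nonprivate}.
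\end{proof}

\begin{Lemma}\label{lem:tracker}
Let the tracker receive inputs with $\|g_t\|\le2\sigma$. For all $u_1,\dots,u_K$ of norm at most $D$, with $u_0=0$,
\[
\sum_{t=1}^K\ip{g_t}{z_t-u_t}\le\frac{bD}{2N}+\frac b2\sum_{t=1}^K\|u_t-u_{t-1}\|.
\]
\end{Lemma}
\begin{proof}
Put $V(\theta)=\cosh\|\theta\|-1$, $\delta=1/(4K)$, $e_t=g_t/a$ and $\tilde u_t=u_t\sinh(\ell)/D$. Then $z_t=D\nabla V(\theta_t)/\sinh\ell$ and $\|e_t\|^2\le\delta\le1/4$. Let $\theta'=\theta_t-e_t$. Let $\theta''$ have the direction of $\theta'$ and the norm $(\|\theta'\|-\delta)_+$.

We have $\nabla^2V(\theta)\preceq\cosh\|\theta\|\,I$, and $\cosh\|\theta\|\le\sqrt e\cosh\|\theta'\|$ on the segment $[\theta_t,\theta']$. Since $\sqrt e/2<7/8$, Taylor's formula gives
\[
\ip{e_t}{\nabla V(\theta_t)}\le V(\theta_t)-V(\theta')+\tfrac78\delta\big(1+V(\theta')\big).
\]
The function $e^{-x}(\cosh x-1)=\frac12(1-e^{-x})^2$ increases on $x\ge0$. Hence $V(\theta'')\le e^{-\delta}V(\theta')\le(1-\frac78\delta)V(\theta')$, and so
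\[
\ip{e_t}{\nabla V(\theta_t)}\le V(\theta_t)-V(\theta'')+\delta.
\]
Also $-\ip{e_t}{\tilde u_t}\le\ip{\theta''-\theta_t}{\tilde u_t}+\delta\|\tilde u_t\|$. Because $\|\tilde u_t\|\le\sinh\ell$, the function $V-\ip\cdot{\tilde u_t}$ is nondecreasing along each ray beyond radius $\ell$. Its value at $\theta_{t+1}$ is therefore at most its value at $\theta''$. Combining these facts,
\[
\ip{e_t}{\nabla V(\theta_t)-\tilde u_t}\le V(\theta_t)-V(\theta_{t+1})+\ip{\theta_{t+1}-\theta_t}{\tilde u_t}+\delta(1+\|\tilde u_t\|).
\]
Let $\tilde L=\sum_t\|\tilde u_t-\tilde u_{t-1}\|$. Then $\|\tilde u_t\|\le\tilde L$, and summation by parts gives
\[
\sum_t\ip{\theta_{t+1}-\theta_t}{\tilde u_t}=\sum_t\ip{\theta_{K+1}-\theta_t}{\tilde u_t-\tilde u_{t-1}}\le2\ell\tilde L.
\]
So $\sum_t\ip{e_t}{\nabla V(\theta_t)-\tilde u_t}\le\frac14+3\ell\tilde L$. Multiply by $aD/\sinh\ell$, and use $b=6\ell a$ and $4\sinh\ell\ge e^\ell\ge N$.
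\end{proof}

The next lemma uses three standard facts. Linear images of log-concave laws are log-concave. A density on a convex set proportional to $e^{-\Lambda/\lambda}$, with $\Lambda$ being $1/\eta$-strongly convex, has covariance $\Sigma\preceq\eta\lambda I$ \cite{bl}. A real log-concave variable $W$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(W\ge0)\ge1/e$ and $\Pr(|W|>x)\le e^{1-x}$ \cite[Section 5]{lv}.

\begin{Lemma}\label{lem:ledger}
In every epoch $\mathcal E\subset\X$, and the report $v=P\gamma+h$ satisfies
\[
\phi(m)+A\le\Psi(\Lambda+\phi-\ip v\cdot)-\Psi(\Lambda)+\ip vm+2\kappa\beta+2\eta\|h\|^2.
\]
\end{Lemma}
\begin{proof}
In this proof the only randomness is a point $X$ with density proportional to $e^{-\Lambda/\lambda}$ on $\X$.

Take $x\in\mathcal E$ and put $z=m+10(x-m)$. By the definition of $P$, we have $\|z-m\|_{\Sigma^{-1}}\le1/10$. For $q\ne0$, apply the facts above to $\ip q{X-m}/\|q\|_\Sigma$ to get
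\begin{equation}\label{eq:depth}
\Pr\big(\ip q{X-z}\ge0\big)\ge\frac1e-\frac1{10}>\frac14.
\end{equation}
By separation, $z$ lies in the interior of $\X$. Hence $x\in\X$.

Now choose $x$ with $B(x)=A$. Convexity and $B(m)=0$ give $B(z)\ge10A$. Apply \eqref{eq:depth} to a subgradient $q$ of $B$ at $z$. It shows that the event $\mathcal H=\{B(X)\ge10A\}$ has probability at least $1/4$. If $q=0$, this event has probability one.

Let $W=\ip{\gamma-v}{X-m}/\lambda$, and let $\tau^2$ be its variance. Since $\gamma-v=(I-P)\gamma-h$ and $\Sigma\preceq\eta\lambda I$,
\begin{equation}\label{eq:var}
\lambda\tau^2=\|\gamma-v\|_\Sigma^2/\lambda\le2\kappa\beta+2\eta\|h\|^2\le4\beta.
\end{equation}
In particular $\tau\le1/8$. The tail bound gives $\E|W|^j\le e\,j!\,\tau^j$. Therefore
\[
\E e^{-W}\le1+\frac{\tau^2}2+\frac{e\tau^3}{1-\tau}\le1+\tau^2,\qquad
\E[e^{-W};\mathcal H]\ge\frac14-\E W_+\ge\frac14-\frac\tau2\ge\frac3{16}.
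\]
Since $10A/\lambda\le1$, we have $1-e^{-10A/\lambda}\ge6A/\lambda$. As $B\ge0$,
\[
\E e^{-W-B(X)/\lambda}\le\E e^{-W}-(1-e^{-10A/\lambda})\,\E[e^{-W};\mathcal H]\le1+\tau^2-A/\lambda.
\]
Consequently
\begin{align*}
\Psi(\Lambda+\phi-\ip v\cdot)-\Psi(\Lambda)&=\phi(m)-\ip vm-\lambda\log\E e^{-W-B(X)/\lambda}\\
&\ge\phi(m)-\ip vm+A-\lambda\tau^2.
\end{align*}
Together with \eqref{eq:var}, this proves the lemma.
\end{proof}

The usual analysis of gradient descent charges $\eta\sigma^2K$ for the noise in one epoch. The next lemma replaces this charge by the curvature term $A$.

\begin{Lemma}\label{lem:epoch}
Fix $m$ and $P$ with $\mathcal E\subset\X$. Let $f_1,\dots,f_K$ be independent losses satisfying Assumption~\ref{ass}. The models played in the epoch satisfy
\[
\E\sum_{t=1}^Kf_t(x_t)\le\E[\phi(m)+A]-5\eta\|P\,\E\gamma\|^2+20\eta G^2K+\frac{bD+\beta}N.
\]
\end{Lemma}
\begin{proof}
Put $H=10\eta P$, $\bar\gamma=\E\gamma$ and $\mu_t=\E[g_t\mid f_1,\dots,f_{t-1}]$. Then $\|\mu_t\|\le2G$, $\|g_t\|\le2\sigma$ and $\|g_t-\mu_t\|\le2\sigma$. Write $S_K=U+Y$, where $U=\sum_t\mu_t$ and $Y=\sum_t(g_t-\mu_t)$. Define
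\[
Y^{>}=Y\,\mathbf 1[\|Y\|>b],\qquad\zeta=\bar\gamma+Y-Y^{>},\qquad x^\star=m-H\zeta.
\]
Since $\|\zeta\|\le2b$, we have $x^\star\in\mathcal E$. We will compare the user with $x^\star$, a point that is shifted by the user's own noise.

Let $f_1',\dots,f_K'$ be an independent copy of the losses, and define $\phi',\gamma',A'$ from it. The models $x_t$ are still computed from the original losses. Put $g_t'=\nabla f_t'(x_t)+G\nu_t$. By independence,
\[
\E f_t(x_t)=\E f_t'(x_t),\qquad\E[g_t'\mid f_1,\dots,f_K]=\mu_t.
\]
Let $u_1,\dots,u_K$ attain the minimum that defines $\phi'(x^\star)$. Let $L$ be the length of this path, starting from $u_0=x^\star$.

\emph{Removing the projection.} We have $\ip{\nu_t}{y_t-u}\ge\|y_t-x_t\|$ for every $u\in\X$. By convexity,
\[
f_t'(x_t)-f_t'(u_t)\le\ip{g_t'}{y_t-u_t}+\ip{\nabla f_t'(x_t)}{x_t-y_t}-G\|y_t-x_t\|.
\]
Given the original losses, the last two terms together have nonpositive expectation. Also $y_t-u_t=z_t-(u_t-x^\star)+H(\zeta-S_{t-1})$. Hence
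\begin{equation}\label{eq:split}
\E\sum_tf_t(x_t)\le\E\phi'(x^\star)+\underbrace{\E\Big[\sum_t\ip{g_t'}{z_t-(u_t-x^\star)}-bL\Big]}_{I_1}+\underbrace{\E\sum_t\ip{g_t'}{\zeta-S_{t-1}}_H}_{I_2}.
\end{equation}

\emph{Bounding $I_1$.} Let $z_t'$ be the outputs of a second tracker with inputs $g_t'-g_t$, which have norm at most $2\sigma$. With $\hat u_t=u_t-x^\star$,
\[
\ip{g_t'}{z_t-\hat u_t}=\ip{g_t}{z_t-\hat u_t}+\ip{g_t'-g_t}{z_t'-\hat u_t}+\ip{g_t'-g_t}{z_t-z_t'}.
\]
The path $\hat u$ starts at $0$, has length $L$, and satisfies $\|\hat u_t\|\le D$. Lemma~\ref{lem:tracker} holds for every realization, so the first two terms sum over $t$ to at most $bD/N+bL$. The third term has mean zero, because $z_t$ and $z_t'$ depend only on $(f_s,f_s')_{s<t}$. Thus $I_1\le bD/N$.

\emph{Bounding $I_2$.} The vectors $\zeta$ and $S_{t-1}$ depend only on the original losses. Therefore
\[
I_2=\E\ip U\zeta_H-\E\sum_t\ip{\mu_t}{S_{t-1}}_H=\E\ip U\zeta_H-\E\sum_t\ip{g_t}{S_{t-1}}_H.
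\]
We have $2\sum_t\ip{g_t}{S_{t-1}}_H=\|U+Y\|_H^2-\sum_t\|g_t\|_H^2$. Orthogonality of martingale differences gives $\E\sum_t\|g_t\|_H^2=\E\|Y\|_H^2+\E\sum_t\|\mu_t\|_H^2$. Hence
\begin{align*}
I_2&=\E\Big[\ip U{\zeta-Y}_H-\tfrac12\|U\|_H^2\Big]+\tfrac12\E\sum_t\|\mu_t\|_H^2\\
&\le\tfrac12\E\|\bar\gamma-Y^{>}\|_H^2+20\eta G^2K.
\end{align*}

\emph{Bounding $\E\phi'(x^\star)$.} Since $x^\star\in\mathcal E$, we have $\phi'(x^\star)\le\phi'(m)+A'-\ip{\gamma'}\zeta_H$. The vectors $\gamma'$ and $\zeta$ are independent, and $\E Y=0$. So
\[
\E\phi'(x^\star)\le\E[\phi(m)+A]-\|\bar\gamma\|_H^2+\ip{\bar\gamma}{\E Y^{>}}_H.
\]

Insert the three bounds into \eqref{eq:split}. The terms $\ip{\bar\gamma}{\E Y^{>}}_H$ cancel, and we obtain
\[
\E\sum_tf_t(x_t)\le\E[\phi(m)+A]-\tfrac12\|\bar\gamma\|_H^2+20\eta G^2K+\frac{bD}N+5\eta\,\E\|Y^{>}\|^2.
\]
A sum of $K$ Euclidean martingale differences of norm at most $2\sigma$ satisfies $\Pr(\|Y\|\ge y)\le2e^{-y^2/(8\sigma^2K)}=2e^{-2y^2/a^2}$ \cite[Theorem 3.5]{pinelis}. Integrating this tail,
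\[
\E\|Y^{>}\|^2\le(2b^2+a^2)e^{-72\ell^2}\le\frac{b^2}{5N}.
\]
Since $\frac12\|\bar\gamma\|_H^2=5\eta\|P\bar\gamma\|^2$, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
Write $\X=[-c,c]^d$ with $c=D/(2\sqrt d)$. In this proof let $K=\lfloor T/Q\rfloor$, so that $K\ge T/(2Q)$ and $K\ge\sigma^2/G^2$. Form $Q$ consecutive blocks of $K$ iterations, and set all remaining losses to zero. Block $j$ uses coordinate $j$ modulo $d$, denoted by $x[j]$. A reference path that is constant on each successive group of $d$ blocks has length at most $D\lfloor M/D\rfloor\le M$. It can choose $u[j]=\pm c$ freely in every block. Note that
\begin{equation}\label{eq:scale}
Qc\sqrt K\gtrsim D\sqrt{TQ/d}\gtrsim\sqrt{D(D+M)T}.
\end{equation}
It suffices to prove the bound for each of the two components separately.

\emph{Adversarial component.} Give all users the deterministic losses $-G\xi_tx[j]$, and average over uniformly random signs $\xi_t$. The algorithm has mean loss zero. By Khintchine's inequality, the best reference path gains on average at least $Gc\sqrt{K/2}$ per user and block. By \eqref{eq:scale}, some choice of signs gives $\Reg\gtrsim nG\sqrt{D(D+M)T}$. This part does not use privacy.

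\emph{Stochastic component.} Draw $s$ uniformly from $\{-1,1\}^Q$. In block $j$, let $f_{i,t}(x)=-\sigma\xi_{i,t}x[j]$, where, given $s$, the $\xi_{i,t}$ are independent signs with mean $\delta s_j$ and
\[
\delta^2=\frac1{108K(1+n\epsilon^2/Q)}.
\]
Assumption~\ref{ass} holds because $\sigma\delta\le G$. Let $s^j$ be $s$ with its $j$-th sign flipped. Let $1+\psi_j(Z)$ be the likelihood ratio of one user's stream under $s^j$ relative to $s$. Under $s$, the functions $\psi_j$ have mean zero and depend on different blocks, so they are orthogonal. Their common second moment is
\[
\chi=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^K-1\le6K\delta^2.
\]

Fix a user $i$. Let $\mathcal V_s$ be the joint law of $Z_i$, its private coins, the public coins and the full transcript. All models of user $i$ are functions of these objects. Condition on the first three. The transcript then has law
\[
p_s(\pi)=\iota(\pi)\prod_{l\ne i}\E_sq_l(\pi\mid Z_l),
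\]
where $\iota$ indicates consistency with user $i$'s behavior. By privacy, the support of $p_s$ does not depend on $s$. On this support define
\[
\vartheta_{lj}(\pi)=\frac{\E_{s^j}q_l(\pi\mid Z_l)}{\E_sq_l(\pi\mid Z_l)}-1
=\E_s\Big[\Big(\frac{q_l(\pi\mid Z_l)}{\E_sq_l(\pi\mid Z_l)}-1\Big)\psi_j(Z_l)\Big].
\]
Privacy and Bessel's inequality give, for every such $\pi$,
\[
1+\vartheta_{lj}\ge e^{-\epsilon},\qquad\sum_j\vartheta_{lj}^2\le\chi(e^\epsilon-1)^2.
\]
Moreover, $p_s(1+\vartheta_{lj})$ is the law of the transcript when only user $l$ is switched to $s^j$. So $\vartheta_{lj}$ has mean zero under $p_s$. Using $-\log(1+\vartheta)\le-\vartheta+\vartheta^2/(1+\vartheta)$, we get
\[
\sum_j\mathrm{KL}(p_s\,\|\,p_{s^j})=-\sum_{l\ne i}\sum_j\E_{p_s}\log(1+\vartheta_{lj})\le ne^\epsilon(e^\epsilon-1)^2\chi\le9n\epsilon^2\chi.
\]
The user's own stream adds at most $\chi$ to each divergence, since KL divergence is at most $\chi^2$ divergence and the latter equals $\chi$ in both directions. By the chain rule,
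\[
\frac1Q\sum_j\mathrm{KL}(\mathcal V_s\,\|\,\mathcal V_{s^j})\le\chi\Big(1+\frac{9n\epsilon^2}Q\Big)\le\frac12.
\]
Pinsker's and Jensen's inequalities give $\frac1Q\sum_j\mathrm{TV}(\mathcal V_s,\mathcal V_{s^j})\le\frac12$ for every $s$.

Take the reference path $u[j]=cs_j$. At an iteration $t$ of block $j$, the regret of user $i$, averaged over $s$, is
\[
\sigma\delta\big(c-\E[s_jx_{i,t}[j]]\big)\ge\sigma\delta c\big(1-\E\,\mathrm{TV}(\mathcal V_s,\mathcal V_{s^j})\big).
\]
Summing over users and iterations shows that $\Reg\ge\frac12nQK\sigma\delta c$ for some $s$. By \eqref{eq:scale},
\[
\Reg\gtrsim n\sigma\sqrt{\frac{D(D+M)T}{1+n\epsilon^2/Q}}.\qedhere
\]
\end{proof}

\end{document}
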